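\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DRAf}{\mathcal{DRA}_{f}}
\newcommand{\DRAfp}{\mathcal{DRA}_{\mathit{fp}}}
\newcommand{\DRAop}{\mathcal{DRA}_{\mathit{op}}}
\newcommand{\DRAopp}{\mathcal{DRA}_{\mathit{opp}}}
\newcommand{\OPRA}{\mathcal{OPRA}}
\newcommand{\st}{\mathbf{s}}
\newcommand{\en}{\mathbf{e}}
\newcommand{\Lac}{\mathrm{loss}_{\mathrm{ac}}}
\newcommand{\Llc}{\mathrm{loss}_{\mathrm{lc}}}

\begin{document}

\title{Survey Knowledge from Local Observations:\\
Algebraic Closure is Optimal up to a Constant Factor\\
in Random Dipole Scenes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moratz, L\"ucke and Mossakowski proposed to derive survey knowledge from local observations by algebraic closure in the dipole calculus $\DRAfp$. This method is incomplete, and they asked how the quality of such approximations can be assessed quantitatively. We answer their question for random scenes. About $n$ oriented segments of length less than $r$ are placed in the unit square by a Poisson process, with a density that is bounded above and below. The relations between segments at distance at most $r$ are observed without error.

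For $n^{-2/5}\le r\le (n\log n)^{-1/4}$, we prove that with high probability the fraction of relations left undetermined by algebraic closure is of order $\min\{1,1/(nr^3)\}$. We also prove that full logical consequence over the Euclidean plane leaves a fraction of the same order. In this setting, no sound reasoning method improves on the composition table by more than a constant factor, and both have their threshold at $r=n^{-1/3}$. The same holds for the oriented point calculus with parallelism, $\OPRA_1^*$. In $\OPRA_1$, by contrast, algebraic closure determines no unobserved relation of these scenes.
\end{abstract}

\section{Introduction}

Qualitative spatial reasoning describes a scene by finitely many relations between its objects. Its standard inference method, which goes back to Allen's work on time intervals \cite{Allen}, propagates constraints through a composition table until the network is algebraically closed. For an agent without a compass, the natural relations are relative ones, such as left and right. Schlieder \cite{Schlieder} introduced such relations for oriented line segments, which were later called dipoles \cite{MRW}. Moratz, L\"ucke and Mossakowski \cite{MLM} computed the composition table of $\DRAfp$, the dipole calculus with parallelism, and proved that its composition is strong.

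The worst-case results about these calculi are negative. Algebraic closure does not decide consistency in $\DRAfp$, even for base relations \cite{MLM}. Reasoning with relative directions is NP-hard \cite{WL}, and indeed complete for the existential theory of the reals \cite{Lee}. Nevertheless, the street network example in \cite{MLM} shows that algebraic closure can turn observations of neighboring objects into an almost complete description of a scene. The authors call this description \emph{survey knowledge}. They close with two questions: in which applications is approximate reasoning effective, and how can its quality be measured?

Earlier work approaches these questions from other sides. Polynomial approximations of consistency have been compared experimentally \cite{MLM,LM}. Dorfer et al.\ \cite{Dorfer} study the problem of satisfying as many orientation constraints as possible. They prove hardness of approximation in general and give an approximation scheme for dense instances. Local observations, however, are sparse and consistent, and the task is to find what follows from them. The closest relatives of our problem are local ordinal embedding \cite{TL,AC} and the reconstruction of random geometric graphs \cite{DMM}. There, approximate coordinates are estimated from local information about distances. We are not aware of an earlier guarantee for the share of relative direction relations that constraint propagation deduces.

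We measure a reasoning method by the fraction of pairs whose relation it leaves undetermined. Consider a Poisson scene of about $n$ dipoles in the unit square, with a density bounded above and below. The dipoles are shorter than $r$, and pairs within distance $r$ are observed. For $n^{-2/5}\le r\le(n\log n)^{-1/4}$, we show that with high probability the undetermined fraction is
\[
\Theta\bigl(\min\{1,\,1/(nr^3)\}\bigr),
\]
\emph{both for algebraic closure and for logical consequence}. Within this range, there is thus a threshold. If a dipole sees many more than $n^{1/3}$ others, the composition table yields almost all relations in cubic time. If it sees many fewer, almost no relation follows by any sound method.

The rate has a simple interpretation. A dipole sees about $nr^2$ others, so local comparisons resolve directions to within about $1/(nr^2)$. Crossing the scene takes $1/r$ such comparisons. Two obstacles separate this observation from a proof. First, ``is turned counterclockwise from'' is not transitive, so comparisons of directions cannot simply be chained in a binary calculus (compare \cite{IC}). Second, a lower bound for logical consequence requires a different scene that reproduces \emph{every} observation exactly, including the many nearly degenerate ones.

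Section~\ref{sec:rep} introduces the calculus, the measure and the random model. Section~\ref{sec:upper} extracts two rules from the composition table and shows that they sustain each other over growing distances. Section~\ref{sec:lower} bends a scene without changing any observation. Section~\ref{sec:main} combines the two bounds and examines the role of parallelism. Section~\ref{sec:end} gives a summary and open questions.

\section{Representation of Local Observations and Survey Knowledge}\label{sec:rep}

\subsection{Dipole Relations}

A \emph{dipole} $A$ is a pair of distinct points $\st_A,\en_A\in\R^2$. We need only the following facts about the 80 base relations of $\DRAfp$ \cite{MLM}. The base relation of two dipoles determines five signs. Four of them say whether an endpoint of one dipole lies to the left of, to the right of, or on the carrier line of the other. The fifth is the sign of the determinant of the two direction vectors. If all five signs are nonzero, they determine the base relation.

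A base relation $b$ belongs to the composition $b_1;b_2$ if and only if there are dipoles with $A\,b_1\,B$, $B\,b_2\,C$ and $A\,b\,C$.

\subsection{Constraint Reasoning and its Loss}

A \emph{scene} is a finite set of dipoles. Two dipoles are \emph{in sight} if their distance, as segments, is at most $r$. The \emph{observation network} has one variable for each dipole. It labels every pair in sight with its true base relation, and every other pair with the set of all base relations. A \emph{solution} is any assignment of dipoles that satisfies these constraints.

The \emph{algebraic closure} is the largest refinement of the network in which the labels respect converses and satisfy $R_{AC}\subseteq R_{AB};R_{BC}$ for all $A,B,C$. It can be computed in cubic time and has the same solutions as the observation network.

\begin{defn}[Loss]
The \emph{loss of algebraic closure}, $\Lac$, is the fraction of ordered pairs of distinct dipoles whose label in the algebraic closure contains more than one base relation. The \emph{loss of logical consequence}, $\Llc$, is the fraction of these pairs whose base relation is not the same in all solutions.
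\end{defn}

Every sound method for reasoning from the observation network leaves at least the fraction $\Llc$ undetermined. In particular, $\Llc\le\Lac$.

\subsection{Random Scenes}

A \emph{uniform dipole} has a start point in $[0,1]^2$, a direction in $[0,2\pi)$ and a length in $(0,r)$, all independent and uniformly distributed. Fix a constant $\Lambda\ge1$.

\begin{defn}[Random scene]\label{def:scene}
Take a probability distribution on dipoles whose density with respect to the uniform one lies between $1/\Lambda$ and $\Lambda$. A \emph{random scene} consists of independent dipoles with this distribution, their number being Poisson with mean $n$. Throughout the paper we assume
\[
n^{-2/5}\le r\le(n\log n)^{-1/4},\qquad\text{and we put}\qquad \delta=\frac1{nr^3}.
\]
\end{defn}

``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$. We always take $n$ sufficiently large, and implied constants may depend on $\Lambda$. Almost surely, no dipole is vertical and all signs are nonzero.

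We use two standard facts about Poisson processes \cite{LP}. By the Mecke formula, the expectation of a sum over dipoles, or over pairs, is computed by inserting these dipoles into an independent copy of the scene. Moreover, the number of pairs in any prescribed measurable set of pairs has variance $O(n^3)$. Their fraction is therefore w.h.p.\ within $O(n^{-1/3})$ of the probability that two independent dipoles form such a pair. As $\delta\ge n^{-1/4}$, this error is negligible for us.

\section{Survey Knowledge by Algebraic Closure}\label{sec:upper}

In this section we bound $\Lac$ from above. One rule infers sides from the relations of two intermediate dipoles. A second rule infers the sign of an angle once the sides are known.

\subsection{Two Inference Rules}

A \emph{flag} of a dipole is a pair $X=(p_X,u_X)$. Here $p_X$ is one of the two endpoints, and $u_X$ is one of the two unit vectors along the carrier line. Writing $[\cdot,\cdot]$ for the determinant, we put
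\[
f_X(p)=[u_X,p-p_X],\qquad \lambda(X,Y)=f_X(p_Y),\qquad \varepsilon(X,Y)=[u_X,u_Y].
\]
We write $X\prec Y$ if $\lambda(X,Y)>0>\lambda(Y,X)$.

The signs of $\lambda$ and $\varepsilon$ on flags of two dipoles depend only on the base relation of these dipoles. A condition on these signs is called \emph{derived} if it holds for every base relation in the corresponding label of the algebraic closure. Conjunctions of derived conditions are derived. Suppose that conditions on $(X,Y)$ and on $(Y,Z)$ are derived, and that they imply a condition on $(X,Z)$ for all triples of flags in the plane. Then that condition is derived as well, by the definition of composition.

The affine function $\varepsilon(Y,Z)f_X-\varepsilon(X,Z)f_Y+\varepsilon(X,Y)f_Z$ has gradient zero by Cramer's rule. Evaluating its constant value $\Delta$ at $p_X$, $p_Y$ and $p_Z$ gives
\begin{align}
\Delta&=-\varepsilon(X,Z)\lambda(Y,X)+\varepsilon(X,Y)\lambda(Z,X),\label{eq:X}\\
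\Delta&=\varepsilon(Y,Z)\lambda(X,Y)+\varepsilon(X,Y)\lambda(Z,Y),\label{eq:Y}\\
\Delta&=\varepsilon(Y,Z)\lambda(X,Z)-\varepsilon(X,Z)\lambda(Y,Z).\label{eq:Z}
\end{align}

\begin{lem}[Side rule]\label{lem:side}
Suppose that the following conditions are derived:
\begin{align*}
&X\prec Y\prec Z, &&\varepsilon(X,Y)>0>\varepsilon(Y,Z),\\
&X\prec Y'\prec Z, &&\varepsilon(X,Y')<0<\varepsilon(Y',Z).
\end{align*}
Then $X\prec Z$ is derived.
\end{lem}

\begin{proof}
The first line gives $\Delta<0$ by \eqref{eq:Y}. By \eqref{eq:X} and \eqref{eq:Z}, composition through $Y$ derives
\[
\bigl(\lambda(Z,X)<0\ \text{ or }\ \varepsilon(X,Z)<0\bigr)\quad\text{and}\quad
\bigl(\lambda(X,Z)>0\ \text{ or }\ \varepsilon(X,Z)>0\bigr).
\]
For $Y'$ we have $\Delta>0$, and composition through $Y'$ derives
\[
\bigl(\lambda(Z,X)<0\ \text{ or }\ \varepsilon(X,Z)>0\bigr)\quad\text{and}\quad
\bigl(\lambda(X,Z)>0\ \text{ or }\ \varepsilon(X,Z)<0\bigr).
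\]
The four clauses together imply $X\prec Z$.
\end{proof}

\begin{lem}[Angle rule]\label{lem:angle}
Suppose that $X\prec Y$, $X\prec Z$, $\varepsilon(X,Y)>0$ and $\varepsilon(Y,Z)>0$ are derived, together with one of the conditions $\lambda(Y,Z)>0$ and $\lambda(Z,Y)>0$. Then $\varepsilon(X,Z)>0$ is derived.
\end{lem}

\begin{proof}
Consider any triple of flags satisfying these conditions, and assume $\varepsilon(X,Z)\le0$. Then \eqref{eq:X} gives $\Delta<0$. But $\lambda(Z,Y)>0$ gives $\Delta>0$ by \eqref{eq:Y}, and $\lambda(Y,Z)>0$ gives $\Delta>0$ by \eqref{eq:Z}. Hence composition through $Y$ excludes every base relation with $X\prec Z$ and $\varepsilon(X,Z)\le 0$.
\end{proof}

If $p_Z-p_Y=\alpha u_Y+\beta u_Z$, then $\lambda(Z,Y)=\alpha\,\varepsilon(Y,Z)$ and $\lambda(Y,Z)=\beta\,\varepsilon(Y,Z)$. So the last hypothesis of the angle rule says that the step $p_Z-p_Y$ avoids the \emph{backward cone} $\{\alpha\le0,\ \beta\le0\}$. Both rules are valid for either orientation of the plane.

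\subsection{Propagation over Growing Distances}

The \emph{distance} of two flags is $|p_X-p_Z|$. They are \emph{$\phi$-transversal} if $p_X\ne p_Z$ and both carrier lines make an angle of at least $\phi$ with the line $p_Xp_Z$. They are \emph{$q$-separated} if the angle between their carrier lines is at least $q$. Angles between lines are taken in $[0,\pi/2]$.

Let $L=10^4\Lambda$ and $\Omega_i=[ir,1-ir]^2$, and put
\[
d_j=(3/2)^jr,\qquad q_j=\frac{L\,(d_j/r+\log n)}{nr^2},\qquad w_j=\frac{L}{d_j}\sqrt{\frac{\log n}{n}},
\]
\[
\phi_0=\delta,\qquad \phi_{j+1}=\phi_j+q_j+2w_j .
\]
Let $J=O(\log n)$ be minimal with $d_J\ge2$. We sum the geometric series and use $nr^4\log n\le1$ and $r\log^2n\le1$. This gives
\begin{equation}\label{eq:sizes}
\phi_J=O(\delta),\qquad q_J=O(\delta),\qquad Jr=O(\delta).
\end{equation}

\begin{prop}\label{prop:scales}
Assume $\phi_J,q_J\le1/100$. Then w.h.p.\ the following statements hold for all $j\le J$ and all $\phi_j$-transversal flags $X,Z$ of the scene at distance at most $d_j$.
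\begin{enumerate}
\item[$(S_j)$] If $p_X,p_Z\in\Omega_{2j}$, the signs of $\lambda(X,Z)$ and $\lambda(Z,X)$ are derived.
\item[$(F_j)$] If $p_X,p_Z\in\Omega_{2j+1}$ and the flags are $q_j$-separated, these two signs and the sign of $\varepsilon(X,Z)$ are derived.
\end{enumerate}
\end{prop}

\begin{proof}
The scene is the union of a uniform Poisson scene of mean size $n/\Lambda$ and an independent remainder. All auxiliary flags will be taken from the uniform part, each consisting of the start point and the direction of its dipole. For a given pair of flags, we shall impose at most four requirements on the existence of auxiliary flags. Each fails with probability at most $n^{-5}$. By the Mecke formula, w.h.p.\ all requirements hold for all pairs.

We argue by induction on $j$. For $j=0$ the dipoles are in sight. In the step from $j$ to $j+1$, we may assume that the distance $d$ of $X$ and $Z$ satisfies $d_j<d\le d_{j+1}$, since otherwise the induction hypothesis applies directly.

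Let $v=(p_Z-p_X)/d$, and let $v^\perp$ be $v$ turned counterclockwise by $\pi/2$. For a flag $Y$, let $\psi_Y$ be the counterclockwise angle from $u_Y$ to $v$. After reversing flags if necessary, we have $\psi_X,\psi_Z\in[\phi_{j+1},\pi-\phi_{j+1}]$, and thus $X\prec Z$. Consider the rectangle
\[
G=\{p_X+\alpha v+\beta v^\perp:\ 0.4d\le\alpha\le0.6d,\ |\beta|\le w_jd/5\}.
\]
Its points are within $d_j$ of both $p_X$ and $p_Z$, and within $r$ of the segment $p_Xp_Z$. For $p\in G$, the directions of $p-p_X$ and $p_Z-p$ differ from $v$ by at most $w_j/2$. The expected number of auxiliary flags $Y$ with $p_Y\in G$ and $\psi_Y$ in a prescribed interval of length $w_j$ is
\[
\frac{n\,d^2w_j^2}{25\pi\Lambda}\ge5\log n .
\]
So such a flag exists except with probability at most $n^{-5}$.

\medskip\noindent\emph{Proof of $(S_{j+1})$.}
We require flags $Y,Y'$ based in $G$ with
\[
\min(\psi_X,\psi_Z)-\psi_Y\in[q_j,q_j+w_j],\qquad
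\psi_{Y'}-\max(\psi_X,\psi_Z)\in[q_j,q_j+w_j].
\]
The pairs $(X,Y)$, $(Y,Z)$, $(X,Y')$ and $(Y',Z)$ are based in $\Omega_{2j+1}$ and have distance at most $d_j$. By the definition of $\phi_{j+1}$, they are $\phi_j$-transversal and $q_j$-separated. Their signs are those in Lemma~\ref{lem:side}, and these signs are derived by $(F_j)$. Hence $X\prec Z$ is derived.

\medskip\noindent\emph{Proof of $(F_{j+1})$.}
Reversing the orientation of the plane and both flags replaces $\psi_X,\psi_Z$ by $\pi-\psi_X,\pi-\psi_Z$. Exchanging the two flags and reversing both exchanges $\psi_X$ and $\psi_Z$. We may therefore assume
\[
\psi_X+\psi_Z\le\pi,\qquad \psi_X-\psi_Z\ge q_{j+1}.
\]
By $(S_{j+1})$, the condition $X\prec Z$ is derived. It remains to derive $\varepsilon(X,Z)>0$.

Suppose first that $\psi_X-\psi_Z\ge1/5$. We require a flag $Y$ based in $G$ with $\psi_Y-(\psi_X+\psi_Z)/2\in[0,w_j]$. Then $(F_j)$ applies to $(X,Y)$ and $(Y,Z)$, and Lemma~\ref{lem:angle} finishes this case.

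Now let $\psi_X-\psi_Z<1/5$, so that $\psi_X\le\pi/2+1/10$. Put $k+1=\lceil2d/r\rceil$ and $t=d/(k+1)\in[r/3,r/2]$. Consider the disjoint squares
\[
G_i=\{p_X+\alpha v+\beta v^\perp:\ it\le\alpha\le it+t/4,\ 0\le\beta\le t/4\},\qquad 1\le i\le k.
\]
Start with $Y_0=X$. Let $Y_i$ be the auxiliary flag based in $G_i$ whose direction comes first counterclockwise after that of $Y_{i-1}$. Up to truncation at a full turn, the angular increments are independent exponential variables with rate
\[
\nu=\frac{n\,t^2}{32\pi\Lambda}\ge\frac{nr^2}{1000\Lambda}.
\]
We require that their sum is less than $q_{j+1}$. By the exponential Markov inequality, this fails with probability at most $2^k\exp(-\nu q_{j+1}/2)\le n^{-5}$.

Put $Y_{k+1}=Z$. The directions of $Y_0,\dots,Y_{k+1}$ increase strictly from $u_X$ to $u_Z$. Consecutive flags have distance less than $r$, so all their signs are observed. Each step differs in direction from $v$ by at most $\arctan(1/3)$. Measured from $u_X$, its direction lies in $(-0.33,\ \pi/2+0.43)$, whereas the directions in the backward cone lie in $[\pi,\pi+1/5]$. So every step avoids its backward cone.

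For $1\le i\le k$, the point $p_{Y_i}$ lies in $\Omega_{2j+2}$ and within distance $d$ of $p_X$. The direction of $p_{Y_i}-p_X$ is $v$ turned counterclockwise by at most $1/4$. Since $\psi_Z<\psi_{Y_i}<\psi_X$, the pair $(X,Y_i)$ is $\phi_{j+1}$-transversal and $X\prec Y_i$. This condition is derived by $(S_{j+1})$.

The condition $\varepsilon(X,Y_1)>0$ is observed. Applying Lemma~\ref{lem:angle} to $(X,Y_i,Y_{i+1})$ for $i=1,\dots,k$ in turn derives $\varepsilon(X,Z)>0$.
\end{proof}

\begin{thm}\label{thm:upper}
In a random scene, w.h.p.\ $\Lac=O(\delta)$.
\end{thm}

\begin{proof}
By \eqref{eq:sizes}, the hypothesis of Prop.~\ref{prop:scales} holds when $\delta$ is below a suitable constant. Otherwise the claim is trivial.

Given dipoles $A$ and $C$, consider their flags at $\st_A,\st_C$ and their flags at $\en_A,\en_C$. If $(F_J)$ applies to both pairs, all five signs are derived, and the label is a single base relation. For either endpoint of a random dipole, position and direction have a bounded joint density. Hence $(F_J)$ is inapplicable to two independent dipoles with probability $O(\phi_J+q_J+Jr)=O(\delta)$.
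\end{proof}

\section{The Limits of Logical Consequence}\label{sec:lower}

We now construct other solutions of the observation network. They approximately follow a map $(x,y)\mapsto(x,y+\kappa x^2/2)$. This map itself violates many observations. We repair first the slopes and then the heights of the carrier lines, in both cases by solving difference constraints. Only certain cycles of nearly degenerate observations can obstruct the second repair. We show that these cycles are rare, and we make the map affine around each of them.

\subsection{Coarse and Fine Data}

We rescale so that $r=1$, and put $R=\lceil1/r\rceil$ and $N=\Lambda nr^2$ in terms of the original $r$. By adding dipoles, we may assume that the scene is a uniform Poisson scene on $[0,R]^2$ with $N$ dipoles per unit area. A solution for the larger scene restricts to one for the original scene. The range of $r$ gives
\begin{equation}\label{eq:range}
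N\ge n^{1/5},\qquad n^{1/4}\le R\le2N^2,\qquad R^2/N\to\infty .
\end{equation}
Let $\sigma=\tau/N$, where $\tau>0$ is a sufficiently small absolute constant. In this section, $K$ denotes absolute constants that do not depend on $\tau$ and may change from line to line.

The \emph{cell} of a dipole is the unit lattice square containing its start point. The \emph{coarse data} of the scene are the cells and the directions $\theta_A$ of all dipoles. The \emph{fine data} are the coordinates $x_A,y_A$ of the start points and the lengths $\ell_A$. Given the coarse data, the fine data are independent, and each is uniform on an interval of length $1$.

The carrier line of $A$ is the graph of an affine function $h_A$ with slope $m_A$. Put $\mu_A=\operatorname{arsinh}m_A$. This variable has density $1/(\pi\cosh\mu)\le1$. We write $\angle$ for the angle between lines. Two dipoles are \emph{neighbors} if their cells are at distance at most $6$. Their start points are then at distance at most $9$. If two dipoles are in sight, any two of their endpoints are at distance at most $3$.

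\begin{defn}[Run]
A \emph{run of length $d$ ending at $A$} is a sequence $A_0,\dots,A_d=A$ in which consecutive dipoles are neighbors and
\[
\mu_{A_0}<\dots<\mu_{A_d}\le\mu_{A_0}+\sigma d .
\]
Let $D_A\ge0$ be the largest length of a run ending at $A$.
\end{defn}

Note that $D_A$ depends only on the coarse data.

\begin{lem}\label{lem:coarse}
W.h.p.\ the coarse data satisfy $D_A\le(\log N)/100$ for all $A$, and
\begin{equation}\label{eq:cell}
\sum_{A\text{ in }Q}e^{3D_A}\bigl(\angle(A,l)+\sigma\bigr)^{-1/2}\le KN
\end{equation}
for every cell $Q$ and every line $l$. In particular, $\sum_{A\text{ in }Q}e^{3D_A}\le KN$.
\end{lem}

\begin{proof}
The expected number of runs of length $d$ ending at an inserted dipole is at most $(KN)^d(\sigma d)^d/d!\le(K\tau)^d$. For small $\tau$, the first claim follows from \eqref{eq:range} and a union bound.

Define $D'_A$ like $D_A$, but using only runs of length at most $(\log N)/100$. For small $\tau$, the expectation of $e^{9D'_A}$ is at most $2$. Split the $\mu$-axis into $\lceil\sqrt N\rceil$ intervals $I_i$ of equal probability. Each is longer than $\sigma\log N$. For a fixed cell $Q$, put
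\[
V_i=\min\Bigl\{2N^{0.59},\ \sum_{A\text{ in }Q,\ \mu_A\in I_i}e^{9D'_A}\Bigr\}.
\]
This variable depends only on dipoles with $\mu\in I_{i-1}\cup I_i$. So the $V_i$ with even $i$ are independent, and their total expectation is at most $2N$. By Chernoff's bound, their sum exceeds $6N$ with probability at most $\exp(-N^{0.41})$. The same holds for odd $i$. Furthermore, w.h.p.\ no cell has more than $2\sqrt N$ dipoles with $\mu$ in one interval, and then the truncation in $V_i$ has no effect. Thus w.h.p.\ $\sum_{A\text{ in }Q}e^{9D_A}\le12N$ for all $Q$.

Next, split the directions of lines into $\lceil N/\log^2n\rceil$ equal arcs. W.h.p.\ no cell has more than $2\log^2n$ dipoles in one arc. Then, for all $Q$ and $l$,
\[
\sum_{A\text{ in }Q}(\angle(A,l)+\sigma)^{-3/4}\le
K\log^2n\Bigl(\sigma^{-3/4}+\sum_{1\le i\le N/\log^2n}\Bigl(\frac{i\log^2n}{N}\Bigr)^{-3/4}\Bigr)\le KN .
\]
H\"older's inequality with exponents $3$ and $3/2$ gives \eqref{eq:cell}.
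\end{proof}

From now on we condition on coarse data with these properties.

\subsection{Tight Paths and Knots}

We define a directed multigraph on the dipoles. Every pair in sight contributes four arcs, one for each of its four endpoints $P$. We call $P$ the \emph{contact point} of the arc and write $x_P$ for its abscissa. The arc is directed from $A$ to $B$ if its \emph{gap}
\[
g=h_B(x_P)-h_A(x_P)
\]
is positive. Paths and cycles in this graph are directed and do not repeat dipoles.

\begin{defn}[Knot]
The \emph{weight} of a path or cycle with dipoles $A_1,\dots,A_k$ is $W=\sum_i(1+D_{A_i})$. The path or cycle is \emph{tight} if the sum of its gaps is at most $50\sigma W$. A \emph{knot} is a tight cycle with at least three distinct contact points.
\end{defn}

On a cycle, a contact point labels either one arc or the two arcs at the dipole to which it belongs. The dipoles at which the contact point changes are called the \emph{sides} of the cycle. The intercepts of the $h_A$ cancel in the sum of the gaps, so that
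\begin{equation}\label{eq:cycle}
\sum g=\sum_Pc_P\,x_P .
\end{equation}
Here $P$ ranges over the distinct contact points, and $c_P$ is the slope of the side after $P$ minus the slope of the side before $P$. There is no cycle with only one contact point, since its gaps would sum to zero. Every cycle therefore has as many sides as contact points.

\begin{lem}\label{lem:knots}
For every cell $Q$, the following expectations over the fine data satisfy
\[
\mathbb E\sum_{\text{tight paths starting in }Q}e^W\le KN,\qquad
\mathbb E\sum_{\text{knots with a dipole in }Q}e^W\le K\tau .
\]
\end{lem}

\begin{proof}
Fix distinct dipoles $A_1,\dots,A_k$, with $A_1$ in $Q$ and consecutive ones neighbors. For each prospective arc, fix one of the four possible contact points. This determines $W$. Condition on all fine data except $y_{A_2},\dots,y_{A_k}$. The first $k-1$ gaps arise from these ordinates by a triangular affine map of determinant $1$. They are therefore positive with sum at most $50\sigma W$ with probability at most
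\begin{equation}\label{eq:tree}
\frac{(50\sigma W)^{k-1}}{(k-1)!}\le(50\sigma)^{k-1}e^W .
\end{equation}
Multiply by $e^W$, and sum over $A_k,A_{k-1},\dots,A_1$ in this order. By Lemma~\ref{lem:coarse}, paths with $k$ dipoles contribute at most $KN(K\tau)^{k-1}$. This proves the first bound.

For a knot, the sum \eqref{eq:cycle} must in addition lie in $(0,50\sigma W]$. This sum does not involve the ordinates. It is a linear form in the variables $x_A$ and $\ell_A$. Let $\gamma$ be the largest absolute value of its coefficients. We claim that consecutive sides make an angle of at most $3\gamma$.

Suppose that $P$ is the only endpoint of its dipole $B$ that is a contact point. Then $x_B$ has coefficient $c_P$, and $|c_P|$ is at least the angle between the two sides at $P$. Suppose instead that both endpoints of $B$ are contact points. Then $B$ is a side. Let $A$ be the adjacent side at $\st_B$, and let $C$ be the adjacent side at $\en_B$. The coefficients of $x_B$ and $\ell_B$ have absolute values
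\[
|m_A-m_C|\ge\angle(A,C),\qquad |(m_B-m_C)\cos\theta_B|\ge\sin\angle(B,C)\ge\tfrac12\angle(B,C).
\]
Hence $\angle(B,C)\le2\gamma$ and $\angle(A,B)\le3\gamma$, which proves the claim.

A knot has at least three sides. Choose three consecutive ones, depending only on the pattern of contact points, and let their indices be $a<b<c$. Any two of them make an angle of at most $6\gamma$. The condition on \eqref{eq:cycle} thus has probability at most
\[
\min\Bigl\{1,\frac{50\sigma W}{\gamma}\Bigr\}\le\frac{K\sigma W}{\gamma+\sigma}
\le\frac{K\sigma e^W}{(\angle(A_a,A_b)+\sigma)^{1/2}\,(\angle(A_a,A_c)+\sigma)^{1/2}} .
\]
We multiply this by the conditional bound \eqref{eq:tree} and by $e^W$. Then we sum over $A_k,\dots,A_1$ as before, using \eqref{eq:cell} for $A_c$ and $A_b$. Knots with $k$ dipoles contribute at most $(K\sigma N)^k=(K\tau)^k$, and the second bound follows.
\end{proof}

There are only $R^2$ cells. By Markov's inequality, w.h.p.
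\begin{equation}\label{eq:paths}
\text{every tight path has weight less than }\sqrt N .
\end{equation}

\subsection{A Bending that is Affine near all Knots}

We group the knots into a hierarchy of well separated islands. This device is due to G\'acs \cite{Gacs}, and we use it in a form close to that of Durand, Romashchenko and Shen \cite{DRS}. Each island is then flattened by a standard logarithmic cutoff.

\begin{lem}\label{lem:flat}
W.h.p.\ there is a smooth function $U\colon\R^2\to\R$ whose Hessian has operator norm at most $2$, and which has the following properties.
\begin{enumerate}
\item $U(x,y)=x^2/2+O(R^{3/4})$ and $\nabla U(x,y)=(x,0)+O(R^{3/8})$.
\item If $A$ belongs to a knot of weight $W$, then $U$ is affine on the part of $[0,R]^2$ within distance $9W$ of $\st_A$.
\end{enumerate}
\end{lem}

\begin{proof}
A knot of weight $W$ \emph{covers} the lattice points of $[0,R]^2$ within distance $10W$ of one of its start points. Let $Z_0$ be the set of covered points. By Lemma~\ref{lem:knots}, a given point is covered by a knot of weight at least $w$ with probability at most
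\begin{equation}\label{eq:cover}
\sum_{W\ge w}K\tau W^2e^{-W}\le K\tau e^{-w/2}.
\end{equation}
Let $a_0$ be a large absolute constant, and put $a_{j+1}=a_j^{3/2}$ and $b_j=a_{j+1}/100$. Define
\[
Z_{j+1}=\{z\in Z_j:\ a_j<|z-z'|\le b_j\text{ for some }z'\in Z_j\}.
\]
Let $P_j$ be the maximum over $z$ of the probability that $z\in Z_j$. We show that $P_j\le a_j^{-10}$. For $j=0$ this follows from \eqref{eq:cover}, if $\tau$ is chosen small enough after $a_0$.

Whether $z\in Z_j$ depends monotonically on the part of $Z_0$ within distance $\sum_{i<j}b_i\le a_j/50$ of $z$. Let $\tilde Z_j\subseteq Z_j$ be obtained by the same recursion from the knots of weight less than $a_j/100$ alone. By \eqref{eq:cover}, the event $z\in Z_j\setminus\tilde Z_j$ has probability at most $Ka_j^2e^{-a_j/200}$. The start points of a knot of weight $W$ are within $3W$ of each other. So the event $z\in\tilde Z_j$ depends only on the fine data in cells contained in the disc of radius $a_j/5$ about $z$. For $|z-z'|>a_j$, these events are independent. For large $a_0$, we obtain
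\[
P_{j+1}\le Kb_j^2\bigl(a_j^{-20}+a_j^2e^{-a_j/200}\bigr)\le a_j^{-15}=a_{j+1}^{-10}.
\]
Let $j_*$ be minimal with $a_{j_*}\ge R^{1/4}$. Then $a_{j_*}\le R^{3/8}$, and $Z_{j_*}$ is empty except with probability $O(R^{-1/2})$.

Assume that it is empty, and put $U_{j_*}=x^2/2$. By descending induction we construct $U_j$ such that $U_j$ is affine on the disc of radius $a_j$ about each point of $Z_j$. Choose a maximal set $E\subseteq Z_j\setminus Z_{j+1}$ with mutual distances greater than $a_j$. By the definition of $Z_{j+1}$, these distances are greater than $b_j$.

Fix a smooth function $\chi_0\colon\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $L_j=\log(b_j/(4a_j))$. For $z\in E$, let $T$ be the first-order Taylor polynomial of $U_{j+1}$ at $z$. On the disc of radius $b_j/2$ about $z$, set
\[
U_j=T+\chi\cdot(U_{j+1}-T),\qquad \chi(p)=\chi_0\Bigl(\frac1{L_j}\log\frac{|p-z|}{2a_j}\Bigr).
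\]
Outside these disjoint discs, set $U_j=U_{j+1}$.

The function $U_j$ is affine within distance $2a_j$ of each point of $E$. This settles the points of $Z_j$ within distance $a_j$ of $E$. Any other point of $Z_j$ belongs to $Z_{j+1}$, by the maximality of $E$, and is farther than $b_j$ from $E$. On its disc of radius $a_j$, the function was already affine and has not changed.

Suppose that the Hessian of $U_{j+1}$ is bounded by $M$. At distance $s$ from $z$, we have
\[
|U_{j+1}-T|\le\frac{Ms^2}2,\quad |\nabla(U_{j+1}-T)|\le Ms,\quad
|\nabla\chi|\le\frac K{L_js},\quad \|\nabla^2\chi\|\le\frac K{L_js^2}.
\]
So the Hessian of $U_j$ is bounded by $M(1+K/L_j)$. The $L_j$ grow geometrically, and for large $a_0$ the product of these factors is at most $2$. Step $j$ changes the values by $O(b_j^2)$ and the gradient by $O(b_j)$. Hence $U=U_0$ has the first property.

Every point of the convex set in the second property is within distance $1$ of $Z_0$. The Hessian of $U$ therefore vanishes on that set.
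\end{proof}

\subsection{Geometric Realization}

For dipoles $A$ and $C$, let $H(A,C)=y_C-h_A(x_C)$ be the height of $\st_C$ above the carrier line of $A$.

\begin{prop}\label{prop:bend}
W.h.p., for each of the two values $\kappa=\pm\sigma/1000$, the observation network has a solution with the following properties. All endpoints keep their abscissae. For every fixed $M$, uniformly over the pairs with $|m_A|\le M$, the height $H(A,C)$ is replaced by
\[
H(A,C)+\tfrac12\kappa\,(x_C-x_A)^2+o(\sigma R^2).
\]
\end{prop}

\begin{proof}
Assume \eqref{eq:paths}, and take $U$ from Lemma~\ref{lem:flat}. We replace each $h_A$ by another affine function and move the endpoints of $A$ vertically onto its graph. The five signs of every pair in sight are preserved if the order of the slopes of neighbors is preserved and all gaps remain positive.

Let $U_A$ be the first-order Taylor polynomial of $U$ at $\st_A$, and put
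\[
T_A(x,y)=y+\kappa\,U_A(x,y)=\alpha_Ay+\beta_Ax+\text{const}.
\]
By \eqref{eq:range}, we have $\alpha_A=1+O(\sigma R^{3/8})\in[1/2,2]$. The bound on the Hessian gives
\begin{equation}\label{eq:close}
|\alpha_A-\alpha_B|+|\beta_A-\beta_B|\le\sigma/30,\qquad |T_A(P)-T_B(P)|\le\sigma .
\end{equation}
The first inequality holds for neighbors. The second holds for an arc between $A$ and $B$ with contact point $P$.

\medskip\noindent\emph{Slopes.}
Consider all sequences $A_0,\dots,A_d=B$ with $d\ge0$ in which consecutive dipoles are neighbors and $\mu$ increases. Let $\rho_B$ be the maximum of
\[
\tfrac12\Bigl(\sigma\cdot\#\{i:\ T_{A_{i-1}}\ne T_{A_i}\}-(\mu_B-\mu_{A_0})\Bigr)
\]
over these sequences. A sequence with a positive value is a run. Hence $0\le\rho_B\le\sigma D_B/2$. Moreover, $\rho_B=0$ if all dipoles starting within distance $9D_B$ of $\st_B$ have the same map $T$.

Put $\tilde\mu_A=\mu_A+\rho_A$. Let $\tilde h_A$ describe the line through $\st_A$ with slope $\tilde m_A=\sinh\tilde\mu_A$, and put
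\[
h^*_A(x)=T_A(x,\tilde h_A(x)).
\]
The slope of $h^*_A$ is $m^*_A=\alpha_A\tilde m_A+\beta_A$.

Let $A,B$ be neighbors with $\mu_A<\mu_B$. Appending $B$ to an optimal sequence for $A$ shows that $\tilde\mu_B>\tilde\mu_A$. If $T_A=T_B$, this gives $m_B^*>m_A^*$. Otherwise it even shows $\tilde\mu_B>\tilde\mu_A+\sigma/2$, and by \eqref{eq:close},
\[
m^*_B-m^*_A=\alpha_B(\tilde m_B-\tilde m_A)+(\alpha_B-\alpha_A)\tilde m_A+\beta_B-\beta_A
\ge\Bigl(\frac\sigma8-\frac\sigma{30}\Bigr)\cosh\tilde\mu_A>0 .
\]
So the order of the slopes of neighbors is preserved.

\medskip\noindent\emph{Heights.}
Consider an arc from $A$ to $B$ with contact point $P$ and gap $g$. Put $g^*=h^*_B(x_P)-h^*_A(x_P)$. One of the points $(x_P,h_A(x_P))$ and $(x_P,h_B(x_P))$ is $P$. By \eqref{eq:close},
\[
T_B(x_P,h_B(x_P))-T_A(x_P,h_A(x_P))\ge g/2-\sigma .
\]
The distance from $\st_A$ to $(x_P,h_A(x_P))$ is $|x_P-x_A|\cosh\mu_A$, and it is at most $3+g$. Since $|\tilde m_A-m_A|\le2\rho_A\cosh\mu_A$, we get
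\[
|\tilde h_A(x_P)-h_A(x_P)|\le\sigma D_A(3+g),
\]
and likewise for $B$. As $\sigma D_A$ and $\sigma D_B$ are $o(1)$, it follows that $g^*\ge g/4-\sigma-6\sigma(D_A+D_B)$. Along any path or cycle of weight $W$, therefore,
\begin{equation}\label{eq:sum}
\sum g^*\ge\frac14\sum g-12\sigma W .
\end{equation}
We claim that $\sum g^*>0$ on every cycle. There are three cases.
\begin{enumerate}
\item The cycle is not tight. Then the claim follows from \eqref{eq:sum}.
\item The cycle has exactly two contact points $P,P'$. Its two sides $A,C$ start within distance $3$ of $P$, so they are neighbors. With suitable naming, \eqref{eq:cycle} gives $\sum g=(m_A-m_C)(x_P-x_{P'})$. In the same way, $\sum g^*=(m^*_A-m^*_C)(x_P-x_{P'})$. The two sums have the same sign.
\item The cycle is a knot $A_1,\dots,A_k$. A dipole starting within $9D_{A_i}$ of $\st_{A_i}$ starts within $3k+9D_{A_i}\le9W$ of $\st_{A_1}$. By Lemma~\ref{lem:flat}, all these dipoles have the same map $T$. Hence all $\rho_{A_i}$ vanish, and $g^*=\alpha_{A_1}g>0$ on every arc.
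\end{enumerate}
By \eqref{eq:paths} and \eqref{eq:sum}, every path has $\sum g^*\ge-12\sigma\sqrt N>-1/2$.

We now use the usual shortest path solution of difference constraints \cite{DMP}. Give each arc the cost $g^*-\eta$. Choose $\eta>0$ so small that all cycles have positive cost and all paths have cost greater than $-1$. Let $-t_B$ be the least cost of a path ending at $B$, where the trivial path is allowed. Then $0\le t_B\le1$, and $g^*+t_B-t_A\ge\eta$ on every arc from $A$ to $B$. The functions $h_A^*+t_A$ thus define a solution.

\medskip\noindent\emph{Effect on distant pairs.}
By Lemma~\ref{lem:flat}, the new ordinate of $\st_A$ is
\[
y_A+\kappa x_A^2/2+O(\sigma R^{3/4}+1),
\]
and likewise for $\st_C$. If $|m_A|\le M$, the new slope of $A$ is
\[
m_A+\kappa x_A+O_M(\sigma R^{3/8}+\sigma\log N).
\]
We substitute these values into $H(A,C)=y_C-y_A-m_A(x_C-x_A)$. The main terms add $\kappa(x_C-x_A)^2/2$, and the errors are $o(\sigma R^2)$ by \eqref{eq:range}.
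\end{proof}

\begin{thm}\label{thm:lower}
Call a pair $(A,C)$ \emph{ambiguous} if $\st_C$ lies to the left of $A$ in one solution and to the right of $A$ in another. There is a constant $c>0$, depending only on $\Lambda$, such that w.h.p.\ at least the fraction $c\min\{1,\delta\}$ of the pairs in a random scene is ambiguous. If $\delta\to\infty$, the fraction of ambiguous pairs tends to $1$ in probability.
\end{thm}

\begin{proof}
We return to the original scene and the original unit of length. For $|m_A|\le M$, the two solutions of Prop.~\ref{prop:bend} change $H(A,C)$ by
\[
\pm c_0\,\delta\,(x_C-x_A)^2+o(\delta),\qquad c_0=\frac{\tau}{2000\Lambda}.
\]
In both solutions, the endpoints of $A$ have the same abscissae. For fixed $M$, w.h.p.\ every pair satisfying
\[
|m_A|\le M,\qquad |x_C-x_A|\ge\frac1M,\qquad |H(A,C)|\le\frac{c_0\delta}{2M^2}
\]
is therefore ambiguous.

Take $M=4$. The conditions hold when $\st_A\in[0,1/4]\times[0.4,0.6]$, $|m_A|\le0.1$, $x_C\ge1/2$ and $|H(A,C)|\le\min\{0.1,\ c_0\delta/32\}$. For two independent dipoles, this has probability of order $\min\{1,\delta\}$.

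If $\delta\to\infty$, the third condition eventually follows from the first, because $|H(A,C)|\le1+M$. The first two conditions hold with probability $1-O(1/M)$, and $M$ is arbitrary.
\end{proof}

\section{The Quality of Algebraic Closure}\label{sec:main}

\subsection{Dipoles}

\begin{thm}[Optimality up to a constant factor]\label{thm:main}
For every $\Lambda\ge1$ there are constants $c_1,c_2>0$ with the following property. For a random scene as in Def.~\ref{def:scene}, with $n^{-2/5}\le r\le(n\log n)^{-1/4}$ and observations in $\DRAfp$, w.h.p.
\[
c_1\min\Bigl\{1,\frac1{nr^3}\Bigr\}\ \le\ \Llc\ \le\ \Lac\ \le\ c_2\min\Bigl\{1,\frac1{nr^3}\Bigr\}.
\]
Both losses tend to $0$ in probability if $nr^3\to\infty$, and both tend to $1$ if $nr^3\to0$.
\end{thm}

\begin{proof}
Combine Thms.~\ref{thm:upper} and~\ref{thm:lower} with $\Llc\le\Lac\le1$.
\end{proof}

\subsection{Oriented Points and the Role of Parallelism}

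Forgetting the length of a dipole leaves an oriented point. The calculus $\DRAop\cong\OPRA_1$ records where each of two oriented points lies as seen from the other. Its refinement $\DRAopp\cong\OPRA_1^*$ also records whether their directions are parallel and, if they are not, the sign of their angle \cite{MLM,MM}. We obtain a random scene of oriented points by forgetting the lengths in Def.~\ref{def:scene}, and we observe the pairs at distance at most $r$.

\begin{prop}
Thm.~\ref{thm:main} also holds for $\DRAopp$. In $\DRAop$, almost surely every unobserved pair keeps all four relations \textup{LEFTleft}, \textup{LEFTright}, \textup{RIGHTleft} and \textup{RIGHTright} in the algebraic closure.
\end{prop}

\begin{proof}
A $\DRAopp$ relation determines the three signs of a pair of flags at the start points. If these signs are nonzero, they determine the relation. For such flags, the proof of Prop.~\ref{prop:scales} uses only flags at start points, and only observations between start points at distance at most $r$. This gives the upper bound. The solutions in Thm.~\ref{thm:lower} preserve all these observations, which gives the lower bound.

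For $\DRAop$, place three oriented points at the corners of a triangle. At each corner, the lines to the other two corners divide the directions into four open sectors. These sectors give all four left/right patterns for the other two points. Hence every assignment of the four relations to the three pairs is realizable. Almost surely, all observed relations are among these four. Any assignment of them to the unobserved pairs that respects converses therefore gives an algebraically closed refinement. Each such refinement is contained in the algebraic closure.
\end{proof}

Almost surely, no two directions in a random scene are parallel. The benefit of parallelism here is thus entirely due to the sign of the angle, which the refined relations carry from one composition to the next.

\section{Summary and Conclusion}\label{sec:end}

We have measured approximate reasoning about relative directions by the fraction of relations that it leaves undetermined. For the random scenes and observation ranges of Def.~\ref{def:scene}, algebraic closure in $\DRAfp$ is w.h.p.\ within a constant factor of logical consequence. Both have a loss of order $\min\{1,1/(nr^3)\}$. This supports the proposal of Moratz, L\"ucke and Mossakowski to generate survey knowledge by constraint propagation, despite the hardness of the calculus in the worst case. For oriented points above the threshold, parallelism decides whether algebraic closure determines almost all unobserved relations or none.

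Our scenes are in general position, and our observations are free of error. The results do not cover street networks with shared endpoints and exactly parallel streets, where additional inferences are available. We also leave open whether the constant factor persists for larger observation ranges, and how much survey knowledge algebraic closure derives in the coarser dipole calculus $\DRAf$.

\end{document}
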